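# Entropy Learning for Dynamic Treatment Regimes without a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Entropy learning estimates a dynamic treatment regime by a backward sequence of weighted logistic regressions. Its existing limit theory requires the density of every decision function to vanish faster than linearly at the decision boundary. We remove this requirement, for any fixed number of stages. After a vanishing perturbation of the loss, the estimator is within $O(n^{-1/2})$ in total variation of an explicit, generally non-normal density, with no margin or specification condition. The same density approximates the original estimator if the final reward has a bounded density, or if the linear model is correct, or if the decision functions have bounded densities. From it we obtain a necessary and sufficient condition for joint normality of the studentized estimator. The condition holds at every law of the linear model, so the usual joint Wald statistic remains chi-squared even when the estimator has a biased, non-normal limit. We also prove Berry–Esseen bounds whose dependence on the margin exponent is sharp.

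*Key words and phrases:* Berry–Esseen bound, dynamic treatment regime, entropy learning, exceptional law, margin condition.

## 1. Introduction

A treatment rule learned from a multi-stage trial is useful to a clinician only if its uncertainty can be assessed. Backward methods make this difficult, because the fit at each stage depends on the signs of the functions fitted at later stages. If a positive fraction of patients has no treatment effect, which is called an exceptional law, estimators typically have non-normal limits (Robins, 2004; Laber et al., 2014). Remedies for the coefficients in Q-learning include the $m$-out-of-$n$ bootstrap (Chakraborty et al., 2013) and conservative adaptive intervals (Laber et al., 2014). More recently, Chen et al. (2023) and Whitehouse et al. (2026) obtained normal limits at exceptional laws by softmax smoothing. They treat up to two stages, assume a correct model for the effects or consistent estimators of them, and impose a polynomial bound on the density of small nonzero effects.

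Jiang et al. (2019) introduced entropy learning, which uses the logistic loss in the backward outcome weighted learning of Zhao et al. (2015). Their Theorem 1 gives concentration, a normal approximation with error $O(n^{-1/2}\log n)$, and asymptotic normality of the coefficients. It rests on their condition (A3), under which each population decision function $Y_t$ has a density that is $o(y)$ at zero. Thus $P(|Y_t|\le y)=o(y^2)$. This excludes exceptional laws, and also ordinary designs such as uniform covariates with a boundary through the interior of their support.

In this paper we find the distribution of the estimator without that condition. Theorem 1 approximates it, uniformly over the law of the data, by a Gaussian recursion with a closed-form density. Ties, misspecification and convergence slower than root-$n$ are all allowed. Theorem 2 gives the limit law and characterizes when the sandwich-studentized estimator is jointly standard normal. Under the linear model this is always so, with no smoothing, sample splitting or tuning. Theorem 3 attains the error $O(n^{-1/2}\log n)$ in the linear model when $P(|Y_t|\le y)=O(y)$, and gives the sharp error $O(n^{-\alpha/2})$ for every margin exponent $0<\alpha<1$.

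Several ingredients come from other work. Writing the density of an M-estimator through that of its score, and approximating it by exponential tilting, goes back to Field (1982), Skovgaard (1990) and Almudevar et al. (2000). A random linear perturbation and the resulting change of variables were used by Chaudhuri et al. (2011). Sequential standardization restores normality in Luedtke and van der Laan (2016) and Zhang et al. (2020), where each step uses fresh observations. Boundary terms caused by estimated allocation rules are studied by Feng et al. (2024). Here all stages use the same observations, and the estimating equations are discontinuous. Our main observation is that the equations are triangular, so the change of variables never differentiates an indicator.

Section 2 describes the estimators, and Section 3 states the theory. Section 4 shows through two models that the results are sharp, and Section 5 lists what remains open. All proofs are in the Supplementary Materials at the end.

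## 2. Method

### 2.1 Entropy learning with linear rules

We observe $n$ independent copies of $(X_1,A_1,R_1,\ldots,X_T,A_T,R_T)\sim P$, with covariates $X_t\in\mathbb R^{p_t}$, treatments $A_t\in\{-1,1\}$ and rewards $R_t$. Let $S_t$ be everything observed before $A_t$. The randomization probabilities $\pi(a,S_t)=P(A_t=a\mid S_t)$ are known. We write $Pf$ and $P_nf$ for population and sample means, and $\phi(\cdot\,;V)$ for the $N(0,V)$ density.

Put $X_t^*=(1,X_t^\top)^\top$ and $D=\sum_t(p_t+1)$. Vectors in $\mathbb R^D$ are stacked backward in time, $\beta=(\beta_T,\ldots,\beta_1)$, and $\beta_{>t}=(\beta_T,\ldots,\beta_{t+1})$. The rule at stage $t$ is $d_t^\beta=\operatorname{sgn}(X_t^{*\top}\beta_t)$, with $\operatorname{sgn}(0)=-1$. The weight and the loss are

$$
w_t(\beta)=\frac{(\sum_{j\ge t}R_j)\prod_{j>t}1\{A_j=d_j^\beta\}}{\prod_{j\ge t}\pi(A_j,S_j)},\qquad
l_t(\theta_t,\beta)=w_t(\beta)\log\{1+e^{-A_tX_t^{*\top}\theta_t}\}.
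$$

Both depend on $\beta$ only through $\beta_{>t}$. The estimator $\hat\beta$ of Jiang et al. (2019) is computed as follows.

**Step 1.** Let $\hat\beta_T$ minimize $P_nl_T$.

**Step 2.** For $t=T-1,\ldots,1$, let $\hat\beta_t$ minimize $P_nl_t(\cdot,\hat\beta)$.

A block is set to zero if there is no unique minimizer. With $\sigma(y)=1/(1+e^{-y})$, the negative gradient and the Hessian of $l_t$ are

$$
\psi_t(\theta_t,\beta)=w_t(\beta)A_t\sigma(-A_tX_t^{*\top}\theta_t)X_t^*,\qquad
G_t(\theta_t,\beta)=w_t(\beta)\sigma'(X_t^{*\top}\theta_t)X_t^*X_t^{*\top}.
$$

Let $\psi(\theta,\beta)$ stack the $\psi_t$, and let $G(\theta,\beta)$ be block diagonal with blocks $G_t$. The sandwich matrix is

$$
\Sigma(\theta,\beta)=(PG)^{-1}\,P(\psi\psi^\top)\,(PG)^{-1},
$$

and $\Sigma_n(\theta,\beta)$ is the same expression with $P_n$. It includes the covariances between stages.

### 2.2 A perturbed estimator

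Let $\zeta\sim N(0,\mathrm{Id}_D)$ be independent of the data. Define $\tilde\beta$ by the same backward steps, with objective

$$
P_nl_t(\theta_t,\tilde\beta)+\epsilon n^{-1/2}\zeta_t^\top\theta_t . \tag{2.1}
$$

In the statements below $\epsilon=n^{-1/4}$. In the proofs, smaller values of $\epsilon$ serve as a tool for analyzing $\hat\beta$.

## 3. Asymptotic Theory for Linear Decisions

Let $b_t(\beta)$ minimize $Pl_t(\cdot,\beta)$. This is the population coefficient at stage $t$ when later treatments follow $\beta_{>t}$. The target $\beta^0$ is the unique solution of $\beta^0=b(\beta^0)$, found backward. Put $Y_t=X_t^{*\top}\beta_t^0$ and

$$
Q_t^\beta(S_t,a)=E\{R_t+Q_{t+1}^\beta(S_{t+1},d_{t+1}^\beta)\mid S_t,A_t=a\},\qquad Q^\beta_{T+1}=0 .
$$

The treatment effect is $\Delta_t=Q_t^{\beta^0}(S_t,1)-Q_t^{\beta^0}(S_t,-1)$. We measure the mass and the effect near the boundaries by

$$
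m(y)=\sum_{j\ge2}P(|Y_j|\le y),\qquad \mu(y)=\sum_{j\ge2}P\big[|\Delta_j|1\{|Y_j|\le y\}\big].
$$

We say that the *linear model* holds if, for $j\ge2$, the minimizer of the entropy risk over all functions of the history is linear, that is, $Y_j=\log\{Q_j^{\beta^0}(S_j,1)/Q_j^{\beta^0}(S_j,-1)\}$. In that case $\Delta_j$ equals $\tanh(Y_j/2)$ times the sum of the two $Q$-values. For bounded rewards and any covariate distribution, it follows that

$$
\mu(y)\le Cy\sum_{j\ge2}P(0<|Y_j|\le y)=o(y)\qquad(y\to0). \tag{3.1}
$$

### 3.1 Parameter estimation

Write $\Sigma(\beta)=\Sigma(b(\beta),\beta)$, and let $L(\beta)$ be its lower triangular Cholesky factor. The stage-$t$ rows of $L(\beta)$ and of $L(\beta)^{-1}$ depend only on $\beta_{>t}$. Hence, for $Z\sim N(0,\mathrm{Id}_D)$, the recursion

$$
B_t=b_t(B)+n^{-1/2}\sum_{j\ge t}L_{tj}(B)Z_j,\qquad t=T,\ldots,1, \tag{3.2}
$$

defines a random vector $B$. Multiplying the conditional normal densities shows that $B$ has density

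$$
q_n(\beta)=\phi\{\beta-b(\beta);\,\Sigma(\beta)/n\}. \tag{3.3}
$$

Let $\underline Q_{T+1}=0$ and $\underline Q_t=\min_aE(R_t+\underline Q_{t+1}\mid S_t,A_t=a)$. We assume throughout that, for a constant $K\ge1$ and all $t$:

**(C1)** $|X_t^*|\le K$, $0\le R_t\le K$ and $\pi(a,S_t)\ge1/K$.

**(C2)** $P(\underline Q_tX_t^*X_t^{*\top})\succeq K^{-1}\mathrm{Id}$.

For the unperturbed estimator we use either one of the following.

**(C3)** Given $(S_T,A_T)$, the reward $R_T$ has a density bounded by $K$.

**(C4)** $\mu(y)\le Ky$ for all $y>0$.

Positive constants $c$ and $C$ depend only on $K,T,D$, and on $\alpha$ where it appears.

**Remark 1.** With positive rewards, conditions (A1), (A2) and (A4) of Jiang et al. (2019) imply (C1) and (C2) for some $K$. Indeed, $\underline Q_t>0$ almost surely, and (A1) makes $X_t^*$ nondegenerate. Condition (C3) says nothing about the decision boundary. By (3.1), (C4) is automatic in the linear model. It also holds under misspecification if the $Y_j$ have bounded densities near zero, and in particular under (A3).

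Below, $\check\beta$ means $\tilde\beta$, or $\hat\beta$ when (C3) or (C4) holds. Let $\hat\Sigma=\Sigma_n(\check\beta,\check\beta)$, with Cholesky factor $\hat L$, and put

$$
\mathrm{err}_n=\sqrt n|\check\beta-B|+\sqrt n|b(\check\beta)-b(B)|+|\Sigma(\check\beta)-\Sigma(B)|.
$$

**Theorem 1.** *In each case below, the estimator can be coupled with the vector $B$ of (3.2) so that the stated bound holds for all $n\ge2$.*

*(a) With no further condition, $\Pr(\tilde\beta\ne B)\le Cn^{-1/2}$.*

*(b) Under (C3), $\hat\beta$ satisfies $\Pr(\mathrm{err}_n>Cn^{-1/2})\le Cn^{-1/2}$.*

*(c) Under (C4), $\hat\beta$ satisfies $E\min(\mathrm{err}_n,1)\le Cn^{-2^{-T}}\log n$. In addition,*

$$
\Pr\big(|\hat\beta-\beta^0|>C\sqrt{x/n}\big)\le e^{-x},\qquad 1\le x\le cn. \tag{3.4}
$$

*In all three cases, uniformly over the laws satisfying the conditions,*

$$
W_n=\sqrt n\,\hat L^{-1}\{\check\beta-b(\check\beta)\}\ \Rightarrow\ N(0,\mathrm{Id}_D). \tag{3.5}
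$$

*In cases (a) and (b), the error in (3.5) over convex sets is at most $Cn^{-1/2}\log n$.*

**Remark 2.** Parts (a) and (b) need no continuity of $b$, and they apply even if the estimator is inconsistent for $\beta^0$. The centre $b_t(\check\beta)$ in (3.5) is the population coefficient for the later rules that will actually be used. Since it depends on the data, uniformity does not conflict with the impossibility results of Hirano and Porter (2012).

Taking $x=2\log n$ in (3.4) gives the concentration bound (3.1) of Jiang et al. (2019). It also shows that a patient's estimated and population decisions at stage $t$ differ with probability at most $P(|Y_t|\le C\sqrt{\log n/n})+n^{-2}$. Under (A3) this gives their bound (3.3).

### 3.2 Limit distributions and rates

We now centre at $\beta^0$. Put $\Sigma^0=\Sigma(\beta^0)$. Its diagonal blocks $\Sigma^0_{tt}$ are the asymptotic covariances of Jiang et al. (2019). For $u\in\mathbb R^D$ let

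$$
h_n(u)=\sqrt n\{b(\beta^0+u/\sqrt n)-\beta^0\}.
$$

Let $\Sigma^u$ be the sandwich matrix at $\theta=\beta^0$ in which ties are broken by $u$. That is, the rule at stage $j$ is $\operatorname{sgn}(Y_j)$ if $Y_j\neq0$ and $\operatorname{sgn}(X_j^{*\top}u_j)$ if $Y_j=0$. Convergence *in measure* refers to Lebesgue measure on each bounded set.

**Theorem 2.** *Fix $P$.*

*(a) If $h_n\to h$ in measure, then $\sqrt n(\check\beta-\beta^0)$ converges in distribution to the law with density $\phi\{u-h(u);\Sigma^u\}$.*

*(b) The convergence*

$$
\sqrt n\,\hat L^{-1}(\check\beta-\beta^0)\Rightarrow N(0,\mathrm{Id}_D) \tag{3.6}
$$

*holds if and only if $h_n\to0$ in measure. When $m(0)=0$, both are equivalent to $\sqrt n(\check\beta-\beta^0)\Rightarrow N(0,\Sigma^0)$.*

*(c) If $\mu(y)=o(y)$, then (C4) holds for some $K$ and $h_n\to0$. In particular, at every law of the linear model, the original estimator $\hat\beta$ has limit density $\phi(u;\Sigma^u)$ and satisfies (3.6).*

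In the linear model, therefore, the normal limit of Jiang et al. (2019) needs only $P(Y_j=0)=0$ for $j\geq 2$, and its studentized form (3.6) does not need even that. A margin condition is still relevant to the speed of convergence.

**Theorem 3.** *Let $0<\alpha\le1$, and suppose that $m(y)\le Ky^\alpha$ and $\mu(y)\le Ky^{1+\alpha}$ for all $y>0$. Then for every $t$,*

$$
\sup_{\mathcal C\ \mathrm{convex}}\Big|\Pr\{\sqrt n(\hat\beta_t-\beta_t^0)\in\mathcal C\}-N(0,\Sigma^0_{tt})(\mathcal C)\Big|\le
\begin{cases}Cn^{-\alpha/2},&\alpha<1,\\ Cn^{-1/2}\log n,&\alpha=1.\end{cases}
$$

*Under (C3), the bound is $Cn^{-\alpha/2}$ for all $\alpha\le1$, and it holds jointly over the stages.*

**Remark 3.** In the linear model the condition on $\mu$ follows from that on $m$, by (3.1). Condition (A3) implies both with $\alpha=1$, whether or not the model is correct. Model 1 below shows that the rate $n^{-\alpha/2}$ cannot be improved for any $\alpha<1$.

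### 3.3 Testing treatment effects

Suppose that $\mu(y)=o(y)$, as in the linear model. By (3.6),

$$
n(\hat\beta-\beta^0)^\top\hat\Sigma^{-1}(\hat\beta-\beta^0)\Rightarrow\chi^2_D . \tag{3.7}
$$

So we may reject $x^\top\beta_t^0=0$ when $n(x^\top\hat\beta_t)^2/(x^\top\hat\Sigma_{tt}x)$ exceeds the $\chi^2_D$ critical value. This controls the asymptotic error simultaneously over all patient profiles $x$ and all stages. Confidence sets valid at exceptional laws can also be obtained by inverting score tests (Robins, 2004). Those sets are uniformly valid but need not be convex. Statement (3.7) is pointwise in $P$ and concerns the ordinary Wald ellipsoid.

For a single contrast, exact asymptotic level is available without refitting. In the spirit of the numerical delta method (Hong and Li, 2018), let $\hat L^u$ be the Cholesky factor of $\hat\Sigma^u=\Sigma_n(\hat\beta,\hat\beta+n^{-1/4}u)$. Draw $Z^*\sim N(0,\mathrm{Id}_D)$, and compute $U_t^*=\sum_{j\ge t}\hat L^{U^*}_{tj}Z_j^*$ for $t=T,\ldots,1$.

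**Proposition 1.** *If $\mu(y)=o(y)$, the conditional law of $U^*$ given the data converges in total variation, in probability, to the limit law of $\sqrt n(\hat\beta-\beta^0)$. Hence, for $x\neq0$, the quantiles of $x^\top U_t^*$ give asymptotically exact intervals for $x^\top\beta_t^0$.*

## 4. Examples

Let $T=2$, with an intercept only at stage 1 and a scalar covariate $X$ at stage 2. The covariate is symmetric, with $P(|X|\le x)=x^\alpha$ on $[0,1]$ for some $0<\alpha\le1$. The treatments are fair signs, and $\xi$ is uniform on $[1/2,3/2]$. These four variables are independent. Both models below satisfy (C1)–(C3).

Write $U=\sqrt n(B-\beta^0)$, and let $d$ be the stage-2 rule when $U_2=u=(u_0,u_1)$. If $\beta_2^0=(0,1)$ and $|u|\le\log n$, then for large $n$ the rule $d$ differs from $\operatorname{sgn}(X)$ only between $0$ and $-u_0/(\sqrt n+u_1)$. Thus

$$
Pd=\operatorname{sgn}(u_0)\,|u_0/(\sqrt n+u_1)|^\alpha . \tag{4.1}
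$$

**MODEL 1.** Let $R_1=2+A_1$ and $R_2=2(2+A_1)\xi\sigma(\gamma A_2X)$. The linear model holds, with $\beta_2^0=(0,\gamma)$ and $b_1\equiv\log3$. At these values,

$$
\psi_2=4(2+A_1)\xi A_2\sigma'(\gamma X)X^*,\qquad \psi_1=3A_1\{1+2\xi\sigma(\gamma A_2X)\}1\{A_2=d\}.
$$

Put $\Gamma_{jk}=P\psi_j\psi_k^\top$. The matrices $\Gamma_{22}$ and $PG_2$ are diagonal and do not involve $d$, while

$$
\Gamma_{21}=6P\big[d\,\sigma'(\gamma X)\{1+\tfrac{13}{6}\sigma(\gamma dX)\}X^*\big].
$$

Given $U_2=u$, the variable $(PG_1)U_1$ is normal with mean $\nu(u)=\Gamma_{12}\Gamma_{22}^{-1}(PG_2)u$ and variance $s^2(u)=\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}$.

If $\gamma=0$, the law of $U$ does not depend on $n$, and $\nu(u)$ is a positive multiple of $P|X^{*\top}u|$. The limit of $\sqrt n(\hat\beta_1-\beta_1^0)$ therefore has a positive mean. The centred normal limit fails, although (3.6) and (3.7) hold.

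Now let $\gamma=1$ and $\alpha<1$. Uniformly in $|u|\le\log n$, and up to errors $o(n^{-\alpha/2})$, symmetry gives $\Gamma_{21}=(c_1Pd,c_2)^\top$ with $c_1>0$, and $\Gamma_{11}$ is constant. By (4.1),

$$
\nu(u)=c_3u_1+c_4n^{-\alpha/2}|u_0|^{1+\alpha}+o(n^{-\alpha/2}),\qquad s(u)=s_0+o(n^{-\alpha/2}),
$$

with $c_4,s_0>0$. Since $U_2$ is centred normal,

$$
\Pr(U_1\le0)=E\Phi\{-\nu(U_2)/s(U_2)\}=\tfrac12-\{c_5+o(1)\}n^{-\alpha/2},\qquad c_5>0.
$$

By Theorem 1(b), $\Pr(\hat\beta_1\le\beta_1^0)$ has the same expansion. Hence the rate in Theorem 3 is sharp.

**MODEL 2.** Let $R_1=1$ and $R_2=\xi\{2\sigma(A_2X)+A_1A_2/2\}$, which is positive. The stage-2 rule now omits the effect modifier $A_1$. We have $\beta_2^0=(0,1)$, $\beta_1^0=0$ and $\mu(y)\asymp y^\alpha$ near zero. With $v(d)=1+2P\sigma(dX)$,

$$
b_1=\log\frac{v(d)+Pd/2}{v(d)-Pd/2}.
$$

Put $v_0=v(\operatorname{sgn}X)$, and let $U_{20}$ be the intercept coordinate of $U_2$.

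If $\alpha<1$, Theorem 1(b) and (4.1) give $n^{\alpha/2}\hat\beta_1\Rightarrow\operatorname{sgn}(U_{20})|U_{20}|^\alpha/v_0$. The root-$n$ rate is lost, but (3.5) still holds with error $O(n^{-1/2}\log n)$.

If $\alpha=1$, the stage-1 block of $h_n$ tends to $u_0/v_0$, so (3.6) fails. Thus $o(y)$ cannot be replaced by $O(y)$ in Theorem 2(c).

## 5. Discussion

Three questions remain. First, when both (C3) and (C4) fail, our results cover $\tilde\beta$ but not $\hat\beta$. We do not know whether (3.5) then holds without the perturbation. Second, the logarithm in Theorem 3 at $\alpha=1$ may be unnecessary for discrete rewards, and we do not claim that the rate in Theorem 1(c) is optimal. Finally, we have fixed the horizon and the dimension and used known randomization probabilities. Estimated weights, including the balancing weights suggested by Kallus (2019), would need further analysis.

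## Supplementary Materials

We may assume that $n$ exceeds a constant. Write $\ell=\log n$, $\phi_\epsilon=\phi(\cdot\,;\epsilon^2\mathrm{Id})$, and

$$
\rho(\beta,\beta')=\sum_{j\ge2}P(d_j^\beta\ne d_j^{\beta'}),\qquad J(y)=\sum_{j\ge2}|\Delta_j|1\{|Y_j|\le y\}.
$$

Thus $PJ(y)=\mu(y)$. Put $M=2TK^3$ and $\Theta=\{\theta:\max_t|\theta_t|\le M+1\}$.

We use the Gaussian shell bound (Ball, 1993): a normal vector with covariance at least $c\,\mathrm{Id}$ lies within distance $r$ of the boundary of a given convex set with probability at most $Cr$.

### S1. Three lemmas

**Lemma 1.** *The following hold for all $\theta,\theta'\in\Theta$ and $\beta,\beta'\in\mathbb R^D$.*

*(i) The minimizer $b_t(\beta)$ exists, is unique, and has norm at most $M$. The eigenvalues of $PG(\theta,\beta)$ and $P\psi\psi^\top(\theta,\beta)$ lie in $[c,C]$.*

*(ii) $|b(\beta)-b(\beta')|\le C\rho(\beta,\beta')$ and $|\Sigma(\theta,\beta)-\Sigma(\theta',\beta')|\le C\{|\theta-\theta'|+\rho(\beta,\beta')\}$.*

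*(iii) If $\beta_j$ and $\beta_j'$ are within $\delta$ of $\beta_j^0$ for all $j>t$, then*

$$
|P\psi_t(\theta_t,\beta)-P\psi_t(\theta_t,\beta')|+|b_t(\beta)-b_t(\beta')|\le C\sum_{j>t}P\big[J(K\delta)1\{d_j^\beta\ne d_j^{\beta'}\}\big]\le C\mu(K\delta).
$$

*Proof.* (i) Iterated conditioning gives $P[w_t(\beta)g(S_t,A_t)]=P\sum_aQ_t^\beta(S_t,a)g(S_t,a)$, where $\underline Q_t\le Q_t^\beta\le TK$. By (C1) and (C2), $P[\underline Q_t|X_t^{*\top}v|]\ge|v|/K^2$ for every $v$. Hence $Pl_t(v,\beta)\ge|v|/K^2$, while $Pl_t(0,\beta)\le2TK$. Also $PG_t\succeq c\,\mathrm{Id}$ on $\Theta$, by (C2). Together with convexity, this proves the claims on $b_t$ and $PG$. All upper bounds follow from (C1).

Now let $v\in\mathbb R^D$. On $\{A_t\ne d_t^\beta\}$ every $\psi_k$ with $k<t$ vanishes. Therefore

$$
c|v_t|\le P\big[|v_t^\top\psi_t|1\{A_t\ne d_t^\beta\}\big]\le P|v^\top\psi|+C\sum_{j>t}|v_j|.
$$

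Backward induction gives $|v|\le CP|v^\top\psi|$, so $P\psi\psi^\top\succeq c\,\mathrm{Id}$.

(ii) The functions $\psi$ and $G$ are bounded and Lipschitz in $\theta$. They do not change with $\beta$ unless a decision at some stage $j\ge2$ changes. Strong convexity gives

$$
|b_t(\beta)-b_t(\beta')|\le C\,|P\psi_t(b_t(\beta'),\beta)-P\psi_t(b_t(\beta'),\beta')|. \tag{S.1}
$$

Both bounds follow.

(iii) We telescope as in Murphy (2005). The difference $Q_t^\beta-Q_t^{\beta^0}$ is the conditional mean of

$$
(Q_{t+1}^\beta-Q_{t+1}^{\beta^0})(S_{t+1},d_{t+1}^\beta)+\tfrac12\Delta_{t+1}(d_{t+1}^\beta-d_{t+1}^{\beta^0}).
$$

Iterating, $P\psi_t(\theta_t,\beta)-P\psi_t(\theta_t,\beta^0)$ equals

$$
\frac12\sum_{j>t}P\Big[\frac{A_t\sigma(-A_tX_t^{*\top}\theta_t)X_t^*}{\pi(A_t,S_t)}\prod_{t<k<j}\frac{1\{A_k=d_k^\beta\}}{\pi(A_k,S_k)}\;\Delta_j(d_j^\beta-d_j^{\beta^0})\Big].
$$

The $j$th integrand vanishes unless $|Y_j|\le K\delta$, so it is bounded by $CJ(K\delta)$. It is the same for $\beta$ and $\beta'$ unless $d_k^\beta\ne d_k^{\beta'}$ for some $k>t$. Subtract the two expansions and apply (S.1). ∎

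**Lemma 2.** *Let $\mathcal F$ consist of the entries of $\psi$, $\psi\psi^\top$ and $G$, indexed by $\Theta\times\mathbb R^D$.*

*(i) For $1\le x\le cn$, the following hold with probability at least $1-e^{-x}$. On $\Theta\times\mathbb R^D$ we have $P_nG\succeq c\,\mathrm{Id}$ and $|\Sigma_n-\Sigma|\le C\sqrt{x/n}$. All minimizers defining $\hat\beta$ exist uniquely, $\hat\beta\in\Theta$, and $|\hat\beta-b(\hat\beta)|\le C\sqrt{x/n}$. The same is true of $\tilde\beta$ whenever $\epsilon|\zeta|\le1$.*

*(ii) With probability at least $1-C/n$, every $f\in\mathcal F-\mathcal F$ satisfies*

$$
\sqrt n|(P_n-P)f|\le C\{(\ell Pf^2)^{1/2}+\ell/\sqrt n\}.
$$

*Proof.* Members of $\mathcal F$ are products of fixed bounded functions, indicators determined by half-spaces, and functions Lipschitz in $\theta\in\Theta$. So $\mathcal F$ and $\mathcal F-\mathcal F$ are bounded and have polynomial uniform covering numbers.

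For such a class, $E\sup_{\mathcal F}|(P_n-P)f|\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By the bounded difference inequality, the supremum is at most $C\sqrt{x/n}$ with probability at least $1-e^{-x}$. This gives the matrix bounds. On the same event, for every $\beta$, the stage-$t$ objective is strongly convex on the unit ball about $b_t(\beta)$, and its gradient at the centre is at most $C\sqrt{x/n}$. Convexity yields the rest of (i).

For a subclass with $Pf^2\le s^2$ and $s\ge n^{-1/2}$, the expected supremum of $\sqrt n|(P_n-P)f|$ is at most $C(s\sqrt\ell+\ell/\sqrt n)$ (Chernozhukov et al., 2014, Corollary 5.1). By Talagrand's inequality (Bousquet, 2002), a bound of the same form holds with probability $1-n^{-2}$. A union bound over dyadic $s$ proves (ii). ∎

Let $\mathcal E$ be the event on which (i) with $x=\ell$ and (ii) hold and $|\zeta|\le C\sqrt\ell$. Then $\Pr(\mathcal E^c)\le C/n$.

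**Lemma 3.** *Let $(\eta_i,H_i)$ be i.i.d. pairs of a $D$-vector and a $D\times D$ matrix, bounded by $K'$, with $V=\operatorname{Cov}(\eta_1)\succeq\mathrm{Id}/K'$. Put $\Xi=n^{-1/2}\sum_i\eta_i$ and $\bar H=n^{-1}\sum_iH_i$. There is $\kappa=\kappa(K',D)$ with the following property. Suppose that $\epsilon\le n^{-1/4}$ and that one of these conditions holds:*

*(I) $\epsilon\ge\kappa\sqrt{\ell/n}$;*

*(II) $\epsilon\ge n^{-D-3}$, and $\sup_{|\tau|\ge a}|Ee^{i\tau^\top\eta_1}|\le\vartheta(a)<1$ for every $a>0$.*

*Then, with constants depending only on $K'$, $D$ and, in case (II), $\vartheta$,*

$$
\sup_x|E\phi_\epsilon(\Xi-x)-\phi(x-E\Xi;V)|\le Cn^{-1/2}. \tag{S.2}
$$

*If also $s=|E\Xi|\le\ell^2$, then*

$$
E[\det\bar H\;\phi_\epsilon(\Xi)]=\phi(E\Xi;V)\big[\det EH_1+O\{(1+s^3)/\sqrt n\}\big]. \tag{S.3}
$$

*Proof.* For $|\tau|\le c\sqrt n$, the log characteristic function of $\Xi-E\Xi$ is $-\tau^\top V\tau/2+O(|\tau|^3/\sqrt n)$. For small $c$, the characteristic function therefore differs from the normal one by at most $Cn^{-1/2}|\tau|^3e^{-c|\tau|^2}$.

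In the Fourier inversion formula, the region $|\tau|>c\sqrt n$ contributes at most $C\epsilon^{-D}e^{-c^2n\epsilon^2/4}$ in case (I), and at most $C\epsilon^{-D}\vartheta(c)^n+Ce^{-cn}$ in case (II). Both are $O(n^{-1/2})$ when $\kappa$ is large. Replacing $V+\epsilon^2\mathrm{Id}$ by $V$ costs $O(\epsilon^2)$. This proves (S.2).

A law whose density relative to the given law is at least $1/2$ satisfies the same hypotheses, with $2K'$ and $(1+\vartheta)/2$. We choose $\kappa$ so that (S.2) holds for all such laws.

Put $\lambda=-V^{-1}E\Xi$ and $M_\lambda=Ee^{\lambda^\top\eta_1/\sqrt n}$. Let $E'$ denote expectation when each observation is tilted by $e^{\lambda^\top\eta_i/\sqrt n}/M_\lambda$. Completing the square gives

$$
E[\det\bar H\,\phi_\epsilon(\Xi)]=M_\lambda^ne^{\epsilon^2|\lambda|^2/2}\,E'[\det\bar H\,\phi_\epsilon(\Xi+\epsilon^2\lambda)].
$$

Taylor expansion gives $n\log M_\lambda=-\tfrac12(E\Xi)^\top V^{-1}E\Xi+O(s^3/\sqrt n)$ and $E'\Xi=O(s^2/\sqrt n)$. The tilt changes $V$ and $EH_1$ by $O(s/\sqrt n)$. By (S.2),

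$$
E'\phi_\epsilon(\Xi+\epsilon^2\lambda)=\phi(0;V)+O\{(1+s^2)/\sqrt n\}.
$$

Let $g_i$ be a fixed entry of $H_i-E'H_1$, with sample mean $\bar g$. Then $(E'e^{\pm g_1/\sqrt n})^n\le C$. Tilting once more, by $e^{\pm g_i/\sqrt n}$, and using (S.2) gives $E'[e^{\pm\sqrt n\bar g}\phi_\epsilon(\Xi+\epsilon^2\lambda)]\le C$. Since $|z|\le e^z+e^{-z}$,

$$
E'\big[|\bar H-E'H_1|\,\phi_\epsilon(\Xi+\epsilon^2\lambda)\big]\le Cn^{-1/2}.
$$

The determinant is Lipschitz on bounded sets, so (S.3) follows. ∎

### S2. Proof of Theorem 1

*Step 1: an exact density.* Fix the data and $\zeta_{>t}$, and hence $\tilde\beta_{>t}$. The Hessian $P_nG_t(\theta_t,\tilde\beta)$ is either singular for all $\theta_t$ or positive definite for all $\theta_t$. In the first case (2.1) has no unique minimizer. In the second, $\theta_t\mapsto\sqrt nP_n\psi_t(\theta_t,\tilde\beta)$ is a diffeomorphism onto its image, and $\theta_t$ minimizes (2.1) exactly when it is mapped to $\epsilon\zeta_t$.

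Change variables from $\zeta_t$ to $\tilde\beta_t$, one stage at a time. Let $\mathcal G$ be the event that all $T$ minimizers exist uniquely, and put $\Xi(\beta)=\sqrt nP_n\psi(\beta,\beta)$. For any $g\ge0$, Tonelli's theorem gives

$$
E[g(\tilde\beta,\text{data})1_{\mathcal G}]=n^{D/2}\int E\big[g(\beta,\text{data})\det P_nG(\beta,\beta)\,\phi_\epsilon(\Xi(\beta))\big]d\beta . \tag{S.4}
$$

In particular, the law of $\tilde\beta$ dominates the measure with density

$$
f_n(\beta)=n^{D/2}E[\det P_nG(\beta,\beta)\,\phi_\epsilon(\Xi(\beta))].
$$

In this expectation $\beta$ is fixed, so $\Xi(\beta)$ is a normalized sum of independent terms.

*Step 2: part (a).* Let $\epsilon$ satisfy case (I) of Lemma 3. Put $v=\sqrt n\{\beta-b(\beta)\}$ and $\mathcal B=\{\beta:|v|\le\ell\}\subset\Theta$. Write $I=PG$ and $\Gamma=P\psi\psi^\top$, both evaluated at $(b(\beta),\beta)$, where $P\psi=0$. Expanding in the first argument only, we have on $\mathcal B$

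$$
E\Xi(\beta)=-Iv+O(|v|^2/\sqrt n),
$$

and $\operatorname{Cov}\psi(\beta,\beta)-\Gamma$ and $PG(\beta,\beta)-I$ are $O(|v|/\sqrt n)$. Since $q_n(\beta)=n^{D/2}\det(I)\,\phi(Iv;\Gamma)$, Lemma 1(i) and (S.3) yield

$$
f_n(\beta)=q_n(\beta)\big[1+O\{(1+|v|^3)/\sqrt n\}\big],\qquad\beta\in\mathcal B .
$$

At $\beta=B$ we have $|v|\le C|Z|$. The total variation distance between $\tilde\beta$ and $B$ is therefore at most

$$
\int(q_n-f_n)_+\le Cn^{-1/2}E(1+|Z|^3)+\Pr(C|Z|>\ell)\le Cn^{-1/2}.
$$

A maximal coupling proves (a), with $Z=\sqrt nL(B)^{-1}\{B-b(B)\}$. The same argument applies in case (II) of Lemma 3.

*Step 3: part (b).* We first verify case (II), uniformly in $\beta\in\mathcal B$. Write $\psi(\beta,\beta)=R_T\omega+\omega'$, where $\omega$ and $\omega'$ are functions of $(S_T,A_T)$. The vector $\omega$ is the score for the rewards $(0,\ldots,0,1)$, which satisfy (C1) and (C2) with a larger constant. By Lemma 1(i), $P\omega\omega^\top\succeq c\,\mathrm{Id}$. Since $\omega$ is bounded, $P(|\tau^\top\omega|\ge c|\tau|)\ge c$ for all $\tau$.

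Next let $|z|\ge a>0$, and let $z'$ be real. The set of $r\in[0,K]$ for which $zr-z'$ is within $\gamma$ of $2\pi\mathbb Z$ has length at most $C(1+1/a)\gamma$. By (C3), for small $\gamma=\gamma(a)$ the reward $R_T$ falls in it with conditional probability at most $1/2$. Hence $|E(e^{izR_T}\mid S_T,A_T)|\le(1+\cos\gamma)/2$. These two facts give the bound required in (II).

Take $\epsilon=n^{-D-2}$. On $\mathcal E$ the event $\mathcal G$ holds and $\tilde\beta\in\mathcal B$. For $\beta\in\mathcal B$, apply (S.2), after rescaling, to the observations other than the $i$th. This bounds the conditional mean of $\phi_\epsilon(\Xi(\beta))$ given observation $i$ by $C$. Since $|X_{ti}^*|\ge1$, the slab $\{\beta\in\Theta:|X_{ti}^{*\top}\beta_t|\le K\epsilon\}$ has volume at most $C\epsilon$. By (S.4),

$$
\Pr\big(\mathcal E,\ |X_{ti}^{*\top}\tilde\beta_t|\le K\epsilon\big)\le Cn^{D/2}\epsilon\le Cn^{-2}.
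$$

The same bound holds for an independent copy of $X_t^*$. By a union bound and Markov's inequality, with probability $1-C/n$ the event $\mathcal E$ holds and, for every $t$,

$$
\min_i|X_{ti}^{*\top}\tilde\beta_t|>K\epsilon,\qquad P(|X_t^{*\top}\tilde\beta_t|\le K\epsilon)\le1/n .
$$

On this event, suppose that $|\hat\beta_j-\tilde\beta_j|\le\epsilon$ for all $j>t$. The two estimators then assign the same later treatments to every sampled patient. Their stage-$t$ objectives differ only by the linear term, so $|\hat\beta_t-\tilde\beta_t|\le C\epsilon|\zeta|/\sqrt n\le\epsilon$. By induction this holds at all stages, and hence $\rho(\hat\beta,\tilde\beta)\le T/n$. Lemma 1(ii) and Step 2 prove (b).

*Step 4: part (c).* By Lemma 1(iii) and (C4),

$$
|b_t(\beta)-\beta_t^0|\le C|\beta_{>t}-\beta_{>t}^0|. \tag{S.5}
$$

Backward induction with Lemma 2(i) proves (3.4). It also shows that, on $\mathcal E$, both estimators are within $\delta=C\sqrt{\ell/n}$ of $\beta^0$. Applied to (3.2), it gives $\sqrt n|B_t-\beta_t^0|\le C|(Z_T,\ldots,Z_t)|$.

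Take $\epsilon=\kappa\sqrt{\ell/n}$. On $\mathcal E$, strong convexity and the two score equations give

$$
c\sqrt n|\hat\beta_t-\tilde\beta_t|\le\epsilon|\zeta_t|+\sqrt n\,\big|P_n\{\psi_t(\tilde\beta_t,\hat\beta)-\psi_t(\tilde\beta_t,\tilde\beta)\}\big|. \tag{S.6}
$$

Define nonrandom functions $r_t$ and events $F_t$ backward by

$$
r_t(\beta)=C_1\Big[\frac{\ell}{\sqrt n}+\sum_{j>t}\Big\{\sqrt{\ell P(F_j(\beta))}+\sqrt n\,P\big[J(K\delta)1_{F_j(\beta)}\big]\Big\}\Big],
$$

$$
F_t(\beta)=\{\sqrt n|X_t^{*\top}\beta_t|\le Kr_t(\beta)\}.
$$

Note that $r_t$ depends only on $\beta_{>t}$. If $\sqrt n|\hat\beta_j-\tilde\beta_j|\le r_j(\tilde\beta)$, the two stage-$j$ rules agree outside $F_j(\tilde\beta)$. Bound the right side of (S.6) by Lemma 2(ii) and Lemma 1(iii). For a large constant $C_1$, induction then gives, on $\mathcal E\cap\{\tilde\beta=B\}$,

$$
\sqrt n|\hat\beta_t-B_t|\le r_t(B)\ \text{ for all }t,\qquad \mathrm{err}_n\le Cr_1(B). \tag{S.7}
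$$

The second inequality uses Lemma 1(ii) and (iii).

Put $e_t=Er_t(B)$ and $a_j=E\{P(F_j(B))/r_j(B)\}$. Given $Z_{>j}$, the number $r_j(B)$ is fixed. For each value of $X_j^*$, the variable $\sqrt nX_j^{*\top}B_j$ is then normal with variance in $[c,C]$, so it lies in $[-Kr_j,Kr_j]$ with probability at most $Cr_j$. By Fubini's theorem,

$$
a_j\le C,\qquad E\,P[J(K\delta)1_{F_j(B)}]\le C\mu(K\delta)e_j .
$$

The Cauchy–Schwarz inequality now yields

$$
e_t\le C\Big[\frac\ell{\sqrt n}+\sum_{j>t}\big\{\sqrt{\ell a_je_j}+\sqrt n\,\mu(K\delta)\,e_j\big\}\Big]. \tag{S.8}
$$

Since $\sqrt n\mu(K\delta)\le C\sqrt\ell$, induction gives $e_t\le C\ell n^{-2^{-(T-t+1)}}$. With (S.7), this proves (c).

*Step 5: studentization.* On $\mathcal E$, Lemmas 1(ii) and 2(i) give $|\hat\Sigma-\Sigma(\check\beta)|\le C\sqrt{\ell/n}$. Cholesky factorization is Lipschitz on matrices with eigenvalues in $[c,C]$. Hence

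$$
|W_n-Z|\le C\big(\mathrm{err}_n+\sqrt{\ell/n}\big)(1+|Z|).
$$

This proves (3.5). In cases (a) and (b), the right side is at most $C\ell/\sqrt n$ with probability $1-Cn^{-1/2}$, and the Gaussian shell bound gives the rate. ∎

### S3. Proof of Theorem 2

Let $U=\sqrt n(B-\beta^0)$. Theorem 1 and Step 5 give $\sqrt n(\check\beta-\beta^0)=U+o_p(1)$ and $\hat L=L(B)+o_p(1)$. By (3.2), $U=h_n(U)+L(B)Z$.

The recursion stopped after stage $t+1$ has a density of the form (3.3). By Lemma 1(i), the density of $U_{>t}$ therefore lies between

$$
c\exp\{-C|u_{>t}-h_{n,>t}(u)|^2\}\quad\text{and}\quad C. \tag{S.9}
$$

(a) If $U_{>t}$ is tight, its bounded density and the convergence of $h_n$ make $h_{n,t}(U)$ tight. By induction $U$ is tight. Its density is $\phi\{u-h_n(u);\Sigma(\beta^0+u/\sqrt n)\}$.

Every subsequence has a further subsequence along which $h_n\to h$ almost everywhere. For such $u$ we have $b(\beta^0+u/\sqrt n)\to\beta^0$. The rules indexed by $\beta^0+u/\sqrt n$ converge pointwise to those defining $\Sigma^u$, so dominated convergence gives $\Sigma(\beta^0+u/\sqrt n)\to\Sigma^u$. The densities thus converge almost everywhere to the stated function. They are uniformly bounded and tight, so the limit integrates to one, and Scheffé's lemma applies.

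(b) We first show that $h_n\to0$ in measure if and only if $h_n(U)\to0$ in probability. Suppose that both hold for the blocks $j>t$. Then $U_{>t}$ is tight with bounded density. By (S.9), on each ball its density is also bounded below, outside a set of vanishing volume. The two modes of convergence are therefore equivalent for $h_{n,t}$, which is a function of $u_{>t}$. Since $h_{n,T}=0$, induction proves the claim.

Each of the two conditions in (b) implies that $U$ is tight. Under either one,

$$
\sqrt n\hat L^{-1}(\check\beta-\beta^0)=Z+g_n+o_p(1),\qquad g_n=L(B)^{-1}h_n(U).
$$

Sufficiency is now immediate. For necessity, observe that $g_{n,t}$ is a function of $Z_{>t}$ and so is independent of $Z_t$. Thus

$$
Ee^{i\tau^\top(Z_t+g_{n,t})}=e^{-|\tau|^2/2}\,Ee^{i\tau^\top g_{n,t}}.
$$

Under (3.6) the last factor tends to one for every $\tau$. Hence $g_n\to0$ in probability, and so does $h_n(U)$.

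If $m(0)=0$ and $U$ is tight, then $\rho(B,\beta^0)\le m(K|U|/\sqrt n)\to0$ in probability. So $\hat L\to L(\beta^0)$, and Slutsky's lemma gives the last equivalence.

(c) The function $\mu$ is bounded, so $\mu(y)=o(y)$ implies (C4). By Lemma 1(iii), $|h_n(u)|\le C\sqrt n\,\mu(K|u|/\sqrt n)\to0$. The linear model is covered by (3.1). ∎

### S4. Proof of Theorem 3

The hypotheses imply (C4) with a larger constant. By Lemma 1 and (S.5),

$$
|\Sigma(\beta^0+u/\sqrt n)-\Sigma^0|\le Cn^{-\alpha/2}|u|^\alpha,\qquad |h_n(u)|\le C\min\{|u|,\ n^{-\alpha/2}|u|^{1+\alpha}\}.
$$

The log ratio of the density of $U$ to $\phi(u;\Sigma^0)$ is therefore at most $Cn^{-\alpha/2}(1+|u|^3)$ in absolute value. Since $(1-e^z)_+\le|z|$,

$$
d_{\mathrm{TV}}\{U,N(0,\Sigma^0)\}\le Cn^{-\alpha/2}. \tag{S.10}
$$

Under (C3), Theorem 1(b) and the shell bound finish the proof.

In general, use the coupling of Step 4. Apply the shell bound to $U_t$ conditionally on $Z_{>t}$, which fixes $r_t(B)$. By (S.7) and (S.10), the distance in the theorem is at most $C(n^{-\alpha/2}+e_t)$.

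We claim that $a_j\le Cn^{-\alpha/2}$. Given $Z_{>j}$, the mean of $\sqrt nX_j^{*\top}B_j$ is within $C|Z_{>j}|$ of $\sqrt nY_j$. On $\{r_j\le1\}$, the normal density bound gives

$$
E\{P(F_j(B))\mid Z_{>j}\}\le Cr_je^{C|Z_{>j}|}\,Pe^{-\sqrt n|Y_j|},
$$

and $Pe^{-\sqrt n|Y_j|}\le\int_0^\infty e^{-s}m(s/\sqrt n)\,ds\le Cn^{-\alpha/2}$. On $\{r_j>1\}$,

$$
P(F_j(B))\le m\{C(r_j+|Z|)/\sqrt n\}\le Cr_j(1+|Z|)n^{-\alpha/2}.
$$

Dividing by $r_j$ and taking expectations proves the claim.

Now $\sqrt n\mu(K\delta)\le C$, so induction in (S.8) gives

$$
e_t\le C\ell\,n^{-\alpha/2-(1-\alpha)2^{-(T-t+1)}}.
$$

This is $O(n^{-\alpha/2})$ for $\alpha<1$ and $O(\ell/\sqrt n)$ for $\alpha=1$. ∎

### S5. Proof of Proposition 1

On $\mathcal E$ all the matrices $\hat\Sigma^u$ are positive definite. As in (3.3), $U^*$ then has conditional density $\phi(u;\hat\Sigma^u)$.

Since $X_j^*\neq0$, Fubini's theorem shows that almost every $u$ satisfies $P(X_j^{*\top}u_j=0)=0$ for all $j$. Fix such a $u$. By (3.4), $\hat\beta-\beta^0=o_p(n^{-1/4})$. The rules indexed by $\hat\beta+n^{-1/4}u$ therefore differ from those defining $\Sigma^u$ on a set of $P$-measure $o_p(1)$. By Lemma 2(i) and the proof of Lemma 1(ii), $\hat\Sigma^u\to\Sigma^u$ in probability. Dominated convergence gives

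$$
E\Big[1_{\mathcal E}\int\{\phi(u;\Sigma^u)-\phi(u;\hat\Sigma^u)\}_+\,du\Big]\to0,
$$

which is the stated convergence. The limit has a positive density, so the quantiles of every nonzero linear contrast converge as well. ∎

## References

Almudevar, A., Field, C. & Robinson, J. (2000). The density of multivariate M-estimates. *Ann. Statist.* **28**, 275–297.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* **10**, 411–420.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495–500.

Chakraborty, B., Laber, E. & Zhao, Y. (2013). Inference for optimal dynamic treatment regimes using an adaptive m-out-of-n bootstrap scheme. *Biometrics* **69**, 714–723.

Chaudhuri, K., Monteleoni, C. & Sarwate, A. (2011). Differentially private empirical risk minimization. *J. Mach. Learn. Res.* **12**, 1069–1109.

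Chen, Q., Austern, M. & Syrgkanis, V. (2023). Inference on optimal dynamic policies via softmax approximation. arXiv:2303.04416.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42**, 1564–1597.

Feng, K., Hong, H. & Nekipelov, D. (2024). Statistical inference of optimal allocations I: regularities and their implications. arXiv:2403.18248.

Field, C. (1982). Small sample asymptotic expansions for multivariate M-estimates. *Ann. Statist.* **10**, 672–689.

Hirano, K. & Porter, J. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80**, 1769–1790.

Hong, H. & Li, J. (2018). The numerical delta method. *J. Econometrics* **206**, 379–394.

Jiang, B., Song, R., Li, J. & Zeng, D. (2019). Entropy learning for dynamic treatment regimes. *Stat. Sin.* **29**, 1633–1655.

Kallus, N. (2019). Comment: Entropy learning for dynamic treatment regimes. *Stat. Sin.* **29**; arXiv:2004.02778.

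Laber, E., Lizotte, D., Qian, M., Pelham, W. & Murphy, S. (2014). Dynamic treatment regimes: technical challenges and applications. *Electron. J. Stat.* **8**, 1225–1272.

Luedtke, A. & van der Laan, M. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* **44**, 713–742.

Murphy, S. (2005). A generalization error for Q-learning. *J. Mach. Learn. Res.* **6**, 1073–1097.

Robins, J. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*, 189–326. Springer.

Skovgaard, I. (1990). On the density of minimum contrast estimators. *Ann. Statist.* **18**, 779–789.

van der Vaart, A. & Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Whitehouse, J., Chen, Q., Austern, M. & Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

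Zhang, K., Janson, L. & Murphy, S. (2020). Inference for batched bandits. *Adv. Neural Inf. Process. Syst.* **33**.

Zhao, Y., Zeng, D., Laber, E. & Kosorok, M. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. *J. Am. Stat. Assoc.* **110**, 583–598.
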